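# The Modal Mu-Calculus with Backwards Modalities over Collapsible Pushdown Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend global model checking of the modal μ-calculus with backwards modalities from pushdown systems to order-$n$ collapsible pushdown systems whose links all have order $n$. For each fixed $n$, model checking is $n$-EXPTIME-complete, as it is without backwards modalities. The restriction is exact: if links of any order $2\le k<n$ are allowed, model checking is undecidable for a fixed formula. Configurations carry stacks constructible from the empty stack, and denotations are returned as finite automata that read a polynomial-time recoding of the stack.

## 1 Introduction

Hague and Ong [12] showed how to compute, in exponential time, an automaton for the configurations of a pushdown system that satisfy a μ-calculus formula with backwards modalities. We determine how far this result extends to collapsible pushdown systems, which model higher-order recursion.

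We work over constructible stacks. At order $n$, the denotation remains computable if all links have order $n$, and model checking is then $n$-EXPTIME-complete. If links of some order $2\le k<n$ are allowed, it is undecidable. Our automata read a recoding of the stack. Some recoding is needed, since at order 2 one backwards modality defines the non-regular set of stacks whose top two elements are equal. At order 1, for valuations that depend on the control state and top symbol, we also sharpen the bound of [12]: the stack alphabet enters the exponent only through the number of targets of push rules.

Backwards modalities raise two difficulties. Undoing a copy compares two unbounded stacks, links included. Undoing a collapse builds an arbitrary stack whose top link points to a prescribed place. We remove both by a polynomial-time reduction to parity games of the same order with forwards moves only. The reduction takes the place of saturation.

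At order 1, two-way tree automata give another approach to backwards modalities and to global model checking [14, 16]. The case without links is essentially known. Monadic second-order logic is decidable there [9], and Carayol and Slaats [8] solve games with an inverse copy operation in $n$-fold exponential time. The view of stacks as a tree of reduced operation sequences, and the use of these sequences to test equality, come from the work of Carayol and Wöhrle [7, 9].

With links, the forwards μ-calculus is $n$-EXPTIME-complete and has regular denotations [3, 11], but monadic second-order logic is undecidable from order 2 [11]. First-order logic with reachability is decidable at order 2 [13]. Broadbent [2], who also classifies systems by their link orders, shows that first-order logic is undecidable from order 3. None of these results covers fixed points that mix both directions in the presence of links. Our undecidability proof adapts the half-grid of [11], and the delayed updates in Section 4 resemble the rank-aware automata of [3].

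## 2 Preliminaries

Fix an order $n\ge1$ and a set $L\subseteq\{2,\dots,n\}$ of link orders. We omit order-1 links, whose collapse is an ordinary pop. Hidden constants may depend on $n$.

**Stacks.** Let $\Sigma$ be a finite alphabet containing $\bot$. A *link* is either $\circ$, meaning none, or a pair $(k,\ell)$ with $k\in L$ and $\ell\ge0$. A 0-stack is a letter $a^\lambda$, with a symbol $a$ and a link $\lambda$. A $k$-stack is a non-empty sequence $s=[s_1\dots s_h]$ of $(k-1)$-stacks, with the top on the right, and $|s|=h$. The first letter of a 1-stack has link $\circ$. We write $top_k(s)$ for the topmost $k$-stack in $s$, $sym(s)$ for the top symbol, and $s:u$ for $s$ with the element $u$ appended.

In the following operations, $b\ne\bot$ and $h=|top_k(s)|$.

- $id$ does nothing. The operation $rew_b$ replaces a top symbol other than $\bot$ by $b$ and keeps its link.
- $push_1^b$ appends $b^\circ$ to $top_1(s)$. For $k\in L$, $push_1^{b,k}$ appends $b^{(k,h-1)}$.
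- $push_k$, for $k\ge2$, duplicates the last element of $top_k(s)$.
- $pop_k$ deletes the last element of $top_k(s)$, provided $h\ge2$.
- $collapse_k$ cuts $top_k(s)$ to its first $\ell$ elements, provided the top link is $(k,\ell)$ with $1\le\ell<h$.

Let $\bot_n$ be the $n$-stack whose only letter is $\bot^\circ$. The set $C$ of *constructible* stacks is the closure of $\{\bot_n\}$ under the operations.

An *$(n,L)$-system* has a finite set $P$ of control states and rules $(p,a,o,p')$, where $o$ is an operation. Its configurations are the pairs $\langle p,s\rangle$ with $s\in C$. The rule gives $\langle p,s\rangle\hookrightarrow\langle p',o(s)\rangle$ whenever $sym(s)=a$ and $o(s)$ is defined. For $n=1$ these are all the usual pushdown configurations.

**Formulas.** The syntax is

$$\varphi ::= x\mid\neg x\mid Z\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Box\varphi\mid\Diamond\varphi\mid\overline\Box\varphi\mid\overline\Diamond\varphi\mid\mu Z.\varphi\mid\nu Z.\varphi .$$

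The formulas $\overline\Box\varphi$ and $\overline\Diamond\varphi$ say that every predecessor, respectively some predecessor, satisfies $\varphi$. The remaining semantics is standard [1]. We write $[\![\chi]\!]$ for the denotation of $\chi$, and $m\ge1$ for a bound on the nesting of its fixed points.

**Games.** A *two-way game* has finitely many states, each with a priority and an owner, Éloïse or Abelard. It has forwards and backwards rules $(q,a,o,q')$. It is played over a set of stacks closed under the operations, by default $C$. The owner of $q$ moves from $\langle q,s\rangle$ to $\langle q',t\rangle$, with $t$ in this set, using either

- a forwards rule with $sym(s)=a$ and $o(s)=t$, or
- a backwards rule with $sym(t)=a$ and $o(t)=s$.

A player who cannot move loses. Éloïse wins an infinite play if the greatest priority seen infinitely often is even. Such games are determined [10]. A game without backwards rules is *one-way*.

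**Valuations.** Propositions and free variables are interpreted by an alternating automaton with $N$ states. We present it as a one-way game that uses only $id$, pops and collapses, and has all priorities equal to 1. Then $x$ holds at $\langle p,s\rangle$ if Éloïse wins from $s$ in a designated state $q_{p,x}$.

At order 1 this includes the alternating automata of [12], with one Abelard state for each target set of a transition. A valuation is *simple* if it depends only on the control state and top symbol. In that case we may take $N=O(|P||\chi|)$.

The automata that we output are the *stack automata* of [3]. These are deterministic finite automata that read a stack from bottom to top as a bracketed word, and then read the control state. At a letter with a link, they may also consult the state reached at the link's target.

**Theorem 1 (Broadbent et al. [3, Sections 3, 7 and 8.4]).** *Given a one-way game of order $n$, one can compute a stack automaton for Éloïse's winning region. The winner from $\langle q,\bot_n\rangle$ can be decided in time $n$-fold exponential in the numbers of states and priorities, and polynomial in the size of the stack alphabet.*

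Our main result is the following.

**Theorem 2.** *Fix $n\ge1$ and $L\subseteq\{2,\dots,n\}$.*

1. *Suppose $L\subseteq\{n\}$. There is a polynomial-time map $\kappa$ from constructible stacks to $n$-stacks over a larger alphabet, independent of the rules and the formula, with the following property. Given an $(n,L)$-system, a valuation and a formula $\chi$, one can compute a stack automaton that accepts $\langle p,\kappa(s)\rangle$ exactly when $\langle p,s\rangle\in[\![\chi]\!]$.*
2. *Suppose $L\subseteq\{n\}$. Deciding whether a given configuration lies in $[\![\chi]\!]$ is $n$-EXPTIME-complete. For configurations $\langle p,\bot_n\rangle$, the time is $n$-fold exponential in $|P||\chi|+N$ and polynomial in $|\Sigma|$.*
3. *Suppose $L\not\subseteq\{n\}$. Then it is undecidable whether $\langle p,\bot_n\rangle\in[\![\chi_0]\!]$, for simple valuations and the fixed formula*
$$\chi_0=\mu Z.\ \overline\Diamond\,\overline\Diamond x_T\ \vee\ (x_E\wedge\Diamond Z)\ \vee\ (x_A\wedge\Box Z).$$

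## 3 The Algorithm

Until Section 6 we assume $L\subseteq\{n\}$, and we write a link $(n,\ell)$ as the *number* $\ell$. If $L=\emptyset$, everything concerning numbers and collapse is omitted.

### 3.1 Frames and Steps

Here stacks need not be constructible, and $\bot$ is treated like any other symbol. The *frame* $\hat s$ is $s$ with its top symbol erased and its top link kept. We write $f[a]$ for the frame $f$ with the symbol $a$ filled in. There are two kinds of *positive step* with symbol $a$.

- The step $(a,\lambda)$, of order 1, fills in $a$ and appends a blank letter with link $\lambda$. It is *numbered* if $\lambda$ is a number.
- The step $(a,\mathsf{cp}_k)$, of order $k\ge2$, takes $f$ to the frame of $push_k(f[a])$.

A positive step $\theta$ is injective. Its partial inverse $\bar\theta$ is a *negative step* with the same symbol, order and number, and $\bar{\bar\theta}=\theta$. We write $f\theta$ for the result of a step. Let $T_k$ be the graph on $k$-frames with one edge from $f$ to $f\theta$ for each positive $\theta$ of order at most $k$. Edges may be crossed in both directions.

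**Lemma 1.** *The graph $T_k$ is a tree. Root it at the frame of $\bot_k$. For $s=[s_1\dots s_h]$, the path from the root to $\hat s$ has exactly $h-1$ steps of order $k$, all positive. The $i$th of them leaves the frame of $[s_1\dots s_i]$ and has symbol $sym(s_i)$.*

*Proof.* A 1-frame is the result of a unique word of positive steps, which gives the case $k=1$. For $k\ge2$, group the frames $[s_1\dots s_{h-1}\,g]$ into blocks according to $(s_1,\dots,s_{h-1})$. Steps of order below $k$ make each block a copy of $T_{k-1}$. For $h\ge2$, exactly one edge joins this block to the block $(s_1,\dots,s_{h-2})$. It is the step $(sym(s_{h-1}),\mathsf{cp}_k)$ from the frame of $[s_1\dots s_{h-1}]$. Every edge of order $k$ arises in this way, and the claims follow. ∎

Let $last_k(f)$ be the last step on the path from the root of $T_k$ to $top_k(f)$, or $\#$ if that path is empty. For a step $\theta$ of order $j$ defined at an $n$-frame $f$, put

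$$K=K(f,\theta)=\{k\mid last_k(f)=\bar\theta\}.$$

These are the orders at which $\theta$ undoes the last step. Lemma 1 gives three facts.

- **(F1)** For $k<j$, the step leaves $top_k(f)$ unchanged. For $k\ge j$, it moves $top_k(f)$ to its parent if $k\in K$, and to a child otherwise.
- **(F2)** For $k\ge j$, we have $last_k(f\theta)=\theta$ exactly when $k\notin K$.
- **(F3)** A negative step $\bar\eta$ of order $j$ is defined at $f$ exactly when $last_j(f)=\eta$.

A step is *legal* at $f$ if $K\ne\emptyset$, or if it has one of the forms $(a,\circ)$, $(a,\mathsf{cp}_k)$ and $(a,|f|-1)$. Thus an old link can be pushed only by undoing its removal. Let $D$ be the set of $n$-stacks whose frames are reachable from the root by legal steps.

**Lemma 2.** *Let $s,t\in D$.*

1. *Every step on the path from $\hat s$ to $\hat t$ in $T_n$ is legal.*
2. *From $\hat s$, repeatedly take the inverse of the current $last_k$, stopping after the first step of order $k$. If $pop_k(s)$ is undefined, this reaches $last_k=\#$ without such a step. Otherwise it follows the path to the frame of $pop_k(s)$, and its final step has symbol $sym(pop_k(s))$.*
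3. *The set $D$ is closed under the operations. In particular, $C\subseteq D$.*

*Proof.* A legal walk from the root to $\hat t$ crosses every edge of the root path of $\hat t$ in the direction away from the root. Hence those steps are legal. Steps towards the root are legal because $n\in K$. This proves (1).

The walk in (2) moves $top_k(\hat s)$ towards the root of $T_k$ and changes nothing else, so Lemma 1 applies.

For (3), rewriting preserves the frame, and each push changes it by a legal step. Pops are covered by (2), and a collapse is a sequence of pops. ∎

### 3.2 Histories

We simulate a stack by storing its root path, recursively at every order. A *cell* is a tuple $(a;\tau_1,\dots,\tau_k)$ with $k\le n$, where each *tag* $\tau_i$ is a step or $\#$. Write $X\cdot\tau$ for $X$ with $\tau$ appended to its top cell.

The *history* $H_k(f,a)$ of a $k$-frame $f$ and a symbol $a$ is a $k$-stack of cells. Put $H_0(f,a)=(a)$. For $k\ge1$, let $E=H_{k-1}(top_{k-1}(f),a)\cdot last_k(f)$ and put

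$$H_k(f,a)=\begin{cases}[E]&\text{if $f$ is the root,}\\ H_k(g,b):E&\text{if $f$ has parent $g$ and $last_k(f)$ has symbol $b$.}\end{cases}$$

The top cell of $H_n(f,a)$ is $(a;last_1(f),\dots,last_n(f))$, and nothing else depends on $a$. We call the elements of $H_n(f,a)$ its *entries*. There is one for each frame $g$ on the root path of $f$, and its *height* is $|g|$.

To obtain a finite alphabet, we do not store the number $\ell$ of a numbered tag. We store instead

- the set $I$ of earlier positions in the same cell that hold the same step;
- a bit *new*, which says that $\ell+1$ is the height of the entry;
- a bit *goal*, which is used only while undoing a collapse.

We temporarily allow an instruction $clear(\beta)$, which resets the bit $\beta$ throughout the last entry. The finite control also has a *flag*, which is down outside Procedure 4.

Every legal step can be named from the top cell. It is either the inverse of a tag or has one of the three forms listed above. Its set $K$ can be read from the same cell. Equality between numbered tags is recorded by the sets $I$, and equality of a number with $|f|-1$ is recorded by *new*.

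**Procedure 1.** $Step(\theta)$, for a legal step $\theta$ with symbol $a$.

1. Read $K$ from the top cell, and set that cell's symbol to $a$.
2. If $\theta$ is numbered, determine its bits. If $K\ne\emptyset$, copy them from tag $\max K$. Otherwise set *new*, and set *goal* exactly when the flag is up.
3. Run $Move(n)$, where $Move(k)$ follows the first applicable clause below.
   - If $k$ is below the order of $\theta$, do nothing.
   - If $k\in K$, perform $pop_k$.
   - If $k=1$, push the cell $(a;\theta)$, with an order-$n$ link if $\theta$ is numbered.
   - Otherwise perform $push_k$, delete the last tag of the top cell, run $Move(k-1)$, and append $\theta$ to the top cell.

   A numbered $\theta$ written in position $k$ receives $I=\{1,\dots,k-1\}\setminus K$.
4. If $\theta=(a,\mathsf{cp}_n)$, perform $clear(\textit{new})$.

### 3.3 Simulating a Move

Let $G$ be a two-way game over $D$. We define a one-way game $G'$ on stacks of cells, in which each move of $G$ becomes a procedure. The player making the move owns all states of the procedure, makes all its choices, and loses if it fails.

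The priorities of $G$ are raised by 2. Procedure states have priority 1 if Éloïse owns them and 0 if Abelard does. Hence a player who never finishes a procedure loses.

**Procedure 2.** $Pop(k)$.

1. Let $\tau$ be tag $k$ of the top cell. Fail if $\tau=\#$.
2. Run $Step(\bar\tau)$. If $\tau$ has order below $k$, return to line 1.

**Procedure 3.** $BackPop(k)$.

1. Choose a legal positive step of order $k$ whose symbol is the current symbol, and run $Step$ on it.
2. Any number of times, choose a legal step of order below $k$ and run $Step$ on it.

**Procedure 4.** $BackCollapse$.

1. Run $Step((b,\mathsf{cp}_n))$, where $b$ is the current symbol. Perform $clear(\textit{goal})$ and raise the flag.
2. Any number of times, choose a legal step $\theta$ with $n\notin K$ and run $Step(\theta)$. Lower the flag if $\theta$ has order $n$.
3. Fail unless the first tag of the top cell is numbered and has *goal* set. Lower the flag.

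For a push operation $o$ applied to a top symbol $a$, let $\theta_o$ be the corresponding step $(a,\circ)$, $(a,|f|-1)$ or $(a,\mathsf{cp}_k)$, where $f$ is the current frame. Let $j$ be its order and $b$ the resulting top symbol, so that $b=a$ for $push_k$. A rule $(q,a,o,q')$ is simulated as follows. To check or write a symbol refers to the symbol of the top cell.

| $o$ | Forwards rule | Backwards rule |
|---|---|---|
| $id$ | check $a$ | check $a$ |
| $rew_b$, with $a\ne\bot$ | check $a$; write $b$ | check $b$; write $a$ |
| a push | check $a$; $Step(\theta_o)$; write $b$ | check $b$ and that tag $j$ is $\theta_o$; $Step(\bar\theta_o)$ |
| $pop_k$ | check $a$; $Pop(k)$ | $BackPop(k)$; write $a$ |
| $collapse_n$ | check $a$ and that tag 1 is numbered; $collapse_n$; $Pop(n)$ | $BackCollapse$; write $a$ |

The bottom marker of $G'$ lies under the cells of each 1-stack. It is never exposed, and we suppress it.

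### 3.4 From Formulas to Automata

The algorithm has three stages.

First, form the usual evaluation game $G_0$ of $\chi$, as a two-way game over $C$. Its states are pairs of a control state and a subformula. The modalities $\Diamond$ and $\Box$ use forwards rules, and $\overline\Diamond$ and $\overline\Box$ use backwards rules. At a literal or free variable, play enters the valuation automaton or its dual. The game has $O(|P||\chi|+N)$ states and $O(m)$ priorities.

Second, obtain a game $G$ over $D$ by letting the opponent challenge each backwards move. After a challenge, the mover may apply arbitrary operations backwards, and loses by doing so forever. The mover may stop when the top symbol is $\bot$. The opponent then wins if some $pop_k$ can be performed, and loses otherwise. The states that offer a challenge have priority 0. The number of states grows by a constant factor.

Third, build $G'$ from $G$ and apply Theorem 1.

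To obtain $\kappa(s)$, start from the single cell $(\bot;\#,\dots,\#)$, run $Step$ along the root path of $\hat s$, and write $sym(s)$. All these steps are legal by Lemma 2. Here $clear$ is implemented as in the next section.

## 4 Termination

The loops in the procedures are played inside the game, and the algorithm only has to write down their rules. We show that these form an ordinary one-way game of polynomial size.

**Lemma 3 (Termination).** *If $G$ has $M$ states and $d$ priorities, then $G'$ can be implemented as a one-way game of order $n$ with $O(M)$ states, $d+O(1)$ priorities and $O(|\Sigma|^{n+1})$ stack symbols. It is computable in polynomial time.*

*Proof.* A cell contains at most $n+1$ symbols and a bounded amount of other data.

During $Step$, the control holds $K$, the kind of step, its bits, the flag and a program counter. It need not hold the symbol of the step, which is the symbol of the top cell whenever a tag is written (see Lemma 4).

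Nor need the control hold the symbols of a rule. For a forwards push, a backwards pop or a backwards collapse, it remembers $q$ and the kind of operation, and the player selects the rule at the final write. After the $Step$ of a forwards push, the symbol $a$ is still visible. In the other cases the rule is selected at the start, and only $q'$, the mover and the kind of operation are kept. This gives $O(M)$ states.

It remains to eliminate $clear$, which we do by delaying its effect. Give each cell additional sets $B_1,\dots,B_{n-1}\subseteq\{\textit{new},\textit{goal}\}$. Write $B(X)$ for $X$ with the bits in $B$ reset everywhere. Define the *value* $\|X\|$ of such a stack as follows. On a cell, drop the sets. On a $k$-stack with $1\le k<n$, put

$$\|[Y]\|=[\,\|Y\|\,],\qquad \|X:Y\|=B_k(\|X\|):\|Y\|,$$

where $B_k$ is read from the top cell of $Y$. On an $n$-stack, take the value of each entry. The top cell always shows its true bits, and the value of a $k$-stack does not depend on any $B_i$ with $i>k$.

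To *apply $B$ at order $k$*, reset the bits $B$ in the top cell and add $B$ to its sets $B_1,\dots,B_k$. By induction on $k$, this resets $B$ throughout the value of the top $k$-stack and changes nothing else. We implement the instructions as follows.

- For $clear(\beta)$, apply $\{\beta\}$ at order $n-1$.
- For a push of order $k<n$, the new top cell inherits the sets of the old one, except that $B_k$ becomes empty.
- For $pop_k$ with $k<n$, remember $B_k,\dots,B_{n-1}$ and pop. Overwrite the sets $B_{k+1},\dots,B_{n-1}$ of the exposed cell with the remembered ones. Then apply the remembered $B_k$ at order $k$.
- Rewriting keeps the sets. Operations of order $n$, including collapse, are unchanged.

By the defining equation, each implementation has the intended effect on the value. The numbers of states and symbols grow by a factor depending only on $n$. ∎

### 4.1 Complexity

By Lemma 3 and Theorem 1, the winner from $\kappa(\bot_n)$ is found in time $n$-fold exponential in $|P||\chi|+N$ and polynomial in $|\Sigma|$.

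For a general stack, let $d_k(s)$ be the depth of $\hat s$ in $T_k$. The proof of Lemma 1 gives $d_1(s)=|s|-1$ and

$$d_k([s_1\dots s_h])\le h-1+2\sum_i d_{k-1}(s_i).$$

Thus the root path has linear length. It is computed by concatenating lower-order paths, their inverses and copy steps, and cancelling adjacent inverse steps. An $n$-stack built by $r$ operations has at most $(r+1)^n$ letters, so $\kappa$ is computable in polynomial time. Prefixing $G'$ with the operations that build $\kappa(s)$ places model checking in $n$-EXPTIME.

Reachability games of order $n$ without links are $n$-EXPTIME-hard [5, 18], and their winning regions are defined by a fixed forwards formula. This gives the matching lower bound.

We now compare with [12] at order 1. There, rules have the form $p\,a\to p'\,w$ with $|w|\le2$, and the exponent of the running time contains the product $|P|\,|\Sigma|\,|\chi|\,m$. Let $e$ be the number of pairs $(p',b)$ for which there is a rule $p\,a\to p'\,bb'$. We always have $e\le|P||\Sigma|$. In a program model, $b$ ranges only over procedure entry points.

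**Corollary 1.** *For pushdown systems in this format and simple valuations, an alternating automaton for $[\![\chi]\!]$ is computable in time $2^{O((|P|+e)|\chi|m)}\,|\Sigma|^{O(1)}$.*

*Proof.* Split each rule $p\,a\to p'\,bb'$ into $rew_{b'}$ (or $id$, on $\bot$) followed by $push_1^b$, through a new state $(p',b)$. Split each other rule into its operation followed by $id$, through a new state $(p',-)$. Paths of length two that start or end in an original state are exactly the original transitions. So we double every modality of $\chi$. The resulting game $G'$ has $M=O((|P|+e)|\chi|)$ states and $d=O(m)$ priorities.

Walukiewicz's reduction [18] turns $G'$ into a finite parity game with $v=2^{O(Md)}|\Sigma|^{O(1)}$ vertices and $O(d)$ priorities. This is solved in time polynomial in $v+2^d$ [6], and an alternating automaton for the winning region of $G'$ is read off the solution [4, 17].

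At order 1, $\kappa$ merely annotates each symbol with the one below it. An alternating automaton can guess these annotations and check them at the next letter. ∎

The parameter $e$ cannot be dropped.

**Proposition 1.** *In this format, model checking is EXPTIME-hard for one control state, simple valuations and a fixed formula.*

*Proof.* Take a pushdown reachability game [18] in which Éloïse aims to reach an Abelard state without moves. Split its rules so that each state does one of three things: chooses a successor state, pushes a fixed symbol, or pops. A pop state $q$ that removes $\gamma$ moves to a choice state $q_\gamma$.

Keep the state of the game on top of the stack. Choices and pushes become rules $q\to q'$ and $q\to q'\gamma$. For each pop state $q$ and each $\gamma$, add a fresh symbol $r$ with rules $r\to q\gamma$ and $r\to q_\gamma$.

Let $x$ mark pop states, $y$ the fresh symbols, $x_A$ Abelard's choice states, and $x_E$ the remaining states. The only $y$-predecessor of a stack $q\gamma w$ with $q$ a pop state is $rw$. The only successor of $rw$ outside $x$ is $q_\gamma w$. Hence the winning positions are those satisfying

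$$\mu Z.\ (x_E\wedge\Diamond Z)\vee(x_A\wedge\Box Z)\vee\bigl(x\wedge\overline\Diamond(y\wedge\Diamond(\neg x\wedge Z))\bigr).\qquad ∎$$

## 5 Correctness

We identify a stack of $G'$ with its value, and so treat $clear$ as a primitive instruction.

**Definition 1 (Representation).** A stack $X$ *represents* $f[a]\in D$ if the following conditions hold.

- **(C1)** $X$ is $H_n(f,a)$ with each number replaced by the correct set $I$ and two bits.
- **(C2)** In an entry of height $h$, every number $\ell$ is at most $h-1$, and its bit *new* is set exactly when $\ell=h-1$.
- **(C3)** A cell whose first tag has number $\ell$ has an order-$n$ link to an earlier entry of height $\ell+1$. That is, a collapse from this cell makes that entry the last one.

The *goal* bits are unconstrained. If $X$ represents $f[a]$ and $g$ is an ancestor of $f$, then the prefix of $X$ ending at the entry of $g$ represents $g[b]$ for some $b$. Writing $b$ in the top cell of $X$ gives a representation of $f[b]$.

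**Lemma 4 (Steps).** *Let $X$ represent a stack with frame $f$, and let $\theta$ be legal at $f$ with symbol $a$. Then $Step(\theta)$ turns $X$ into a representation of $(f\theta)[a]$.*

*Proof.* By (C1) and (C2), the set $K$ is read correctly. Suppose first that tags retain their numbers. We show by induction on $k$ that $Move(k)$ turns a top $k$-stack $H_k(top_k(f),a)$ into $H_k(top_k(f\theta),a)$. By (F1) there are three possibilities.

If $k$ is below the order of $\theta$, the two histories are equal.

If $k\in K$, then $top_k(f)$ is the child of $top_k(f\theta)$ along $\bar\theta$, whose symbol is $a$. The first history is therefore the second with one more element, which $pop_k$ removes.

Otherwise $top_k(f\theta)$ is the child of $top_k(f)$ along $\theta$, and

$$H_k(top_k(f\theta),a)=H_k(top_k(f),a):\bigl(H_{k-1}(top_{k-1}(f\theta),a)\cdot\theta\bigr).$$

For $k=1$ the added element is $(a;\theta)$. For $k\ge2$, copying the last element and deleting its last tag produces $H_{k-1}(top_{k-1}(f),a)$. The induction hypothesis applies, and appending $\theta$ completes the required element. In particular, the top symbol is $a$ whenever a tag is written.

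We now check the data that replace the numbers.

*Condition (C1).* Tags are deleted and appended only at the end of a cell, so existing sets $I$ remain correct. When a numbered $\theta$ is written in position $k$, the earlier tags are $last_1(f\theta),\dots,last_{k-1}(f\theta)$. Since $\theta$ has order 1, (F2) says that those equal to $\theta$ are exactly the ones in positions outside $K$.

*Condition (C2).* If $n\in K$, the result is a prefix of $X$. Otherwise one entry is added, and each of its numbered tags is copied from the previous entry or is $\theta$.

If $\theta$ has order below $n$, the height is unchanged. A numbered $\theta$ then either takes its number and bit from an existing tag, or has $K=\emptyset$. In the latter case legality forces the number $|f|-1$, and *new* is rightly set. If $\theta=(a,\mathsf{cp}_n)$, the new height is $|f|+1$ and all numbers in the entry are at most $|f|-1$. Clearing *new* is then correct.

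*Condition (C3).* Copying preserves links. A first tag is created only by the push in $Move(1)$, which is reached only when $K=\emptyset$. If this tag is numbered, its number is $\ell=|f|-1$. Exactly one $push_n$ has been performed at that point. So the new link points to the entry of $f$, whose height is $\ell+1$. ∎

**Lemma 5 (Soundness and Completeness).** *Let $X$ represent $s\in D$, and fix a rule of $G$. Every successful simulation of the rule from $X$ ends in a representation of a stack $t\in D$ to which the rule can move from $s$. Every such $t$ is represented at the end of some simulation.*

*Proof.* The cases $id$ and $rew_b$ are immediate. The others use Lemma 4.

**Case of a push.** The forwards direction is the definition of $\theta_o$. Backwards, we need $t$ with $sym(t)=a$ and $s=(\hat t\theta_o)[b]$. By (F3), it exists exactly when $sym(s)=b$ and $last_j(\hat s)=\theta_o$. It is then $(\hat s\bar\theta_o)[a]$, which lies in $D$ because $\bar\theta_o$ is legal.

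**Case $Pop(k)$.** This is Lemma 2(2).

**Case of a forwards collapse.** The top link of $s=[s_1\dots s_h]$ is a number $\ell$ exactly when $last_1(\hat s)$ has number $\ell$. By (C2), $\ell<h$. By (C3), collapsing $X$ gives a representation of some $g[b]$, where $g$ is an ancestor of $\hat s$ and $|g|=\ell+1$.

By Lemma 1, the first $\ell$ elements of $g$ are $s_1,\dots,s_\ell$. Hence $pop_n(g[b])=collapse_n(s)$, both sides being undefined if $\ell=0$. The previous case completes the argument.

**Case $BackPop(k)$.** Line 1 adds one element to $top_k(s)$. Line 2 and the final write change only that element. Hence every result $t$ lies in $D$ and satisfies $pop_k(t)=s$.

Conversely, suppose $t\in D$ and $pop_k(t)=s$. By Lemma 2(2), read in reverse, the path from $\hat s$ to $\hat t$ is a positive step of order $k$ with symbol $sym(s)$, followed by steps of lower order. These are legal by Lemma 2(1), so the procedure can follow them.

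**Case $BackCollapse$.** Let $h=|s|$. We have $collapse_n(t)=s$ exactly when $s$ is a proper prefix of the sequence $t$ and the top link of $t$ is $h$.

By Lemma 1, the prefix condition says that the path from $\hat s$ to $\hat t$ begins with $(sym(s),\mathsf{cp}_n)$ and always moves to a child. By (F1) and Lemma 2(1), lines 1 and 2 reach exactly the frames of those $t\in D$ that satisfy it.

It remains to show that line 3 tests the link condition. We claim that after line 1, and after each iteration of line 2, a numbered tag in the last entry has *goal* set exactly when its number is $h$.

After line 1, the numbers in that entry are copies of numbers from an entry of height $h$. They are below $h$ by (C2), and all *goal* bits have been cleared. Each later step has $n\notin K$, so it builds a new last entry from the current one. Copied tags keep correct bits, and a numbered $\theta$ with $K\ne\emptyset$ inherits a correct bit. If $K=\emptyset$, its number is $|f|-1$ for the current frame $f$. This equals $h$ exactly when no step of order $n$ has been taken since line 1, that is, when the flag is up.

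The claim follows. Since the first tag of the top cell carries the top link, line 3 is the required test. ∎

*Proof of Theorem 2, parts 1 and 2.* Regard the converse of $\hookrightarrow$ as a second transition relation. By the game semantics of the μ-calculus [1, 10], we have $\langle p,s\rangle\in[\![\chi]\!]$ exactly when Éloïse wins $G_0$ from $\langle(p,\chi),s\rangle$.

The only stack with top symbol $\bot$ and no defined pop is $\bot_n$. Since $C\subseteq D$, a player challenged in $G$ therefore wins exactly when the current stack is constructible. Moving outside $C$ loses, as does challenging a move inside $C$. So $G_0$ and $G$ have the same winner from every position of $G_0$.

Let $X$ represent $s$. By Lemma 5, a player who wins $G$ from $\langle q,s\rangle$ can follow the same strategy in $G'$ from $\langle q,X\rangle$. That player's moves can all be simulated. Each procedure of the opponent either simulates a move of $G$ or loses. If infinitely many procedures finish, their priorities 0 and 1 do not affect the outcome. By determinacy, the winners agree.

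By Lemma 4, $\kappa(s)$ represents $s$. The automaton that Theorem 1 gives for $G'$, with $(p,\chi)$ renamed to $p$, therefore proves part 1. Part 2 follows from Section 4.1. ∎

## 6 Undecidability

*Proof of Theorem 2, part 3.* Take $k\in L$ with $k<n$. We reduce from the halting problem for deterministic two-counter machines that start with zero counters and decrement only non-zero counters [15].

Identify a 1-stack with the $(k-1)$-stack that contains only it. Put $w_0=[\bot]$ and, for $i\ge1$,

$$w_i=[\bot\ b^{(k,1)}\,a^{(k,2)}\cdots a^{(k,i)}].$$

Define the $k$-stacks

$$U_i=[w_0\dots w_i]\quad(i\ge0),\qquad V_{i,j}=[w_0\dots w_i\,w_j]\quad(1\le j\le i).$$

Then $pop_k(V_{i,j})=U_i$ and $collapse_k(V_{i,j})=U_{j-1}$. We can *shift* $U_i$ to $U_{i+1}$ by $push_k$, followed by $push_1^{b,k}$ on the symbol $\bot$ and by $push_1^{a,k}$ otherwise. We shift it to $U_{i-1}$ by $pop_k$, which is undefined if $i=0$.

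Counter values $(c_1,c_2)$ are encoded by the top $k$-stack $V_{i,j}$ with $j=c_1+1$ and $i=j+c_2$. Thus $c_1=0$ exactly when the top symbol is $b$. The control holds the machine state and whether $c_2=0$. It therefore knows the change $(\delta_1,\delta_2)\in\{-1,0,1\}^2$ that the next instruction makes to $(i,j)$.

The system first builds $V_{1,1}$. It then plays one round for each instruction, using forwards rules.

1. Perform $push_{k+1}$ and $pop_k$, shift by $\delta_1$, and perform $push_k$. The top $k$-stack is now $V_{i',i'}$, where $i'=i+\delta_1$.
2. Éloïse pops any number of symbols $a$, and the control records whether she popped none. The top $(k+1)$-stack now ends with $V_{i,j}\,V_{i',j'}$, for a $j'$ of her choice.
3. Abelard either continues with the next machine state or challenges. On a challenge, perform $collapse_k$, shift by $-\delta_2$, and enter a state $\mathit{test}$ that has no rules.

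Let $x_A$ hold in Abelard's choice states and in the halting state, which has no rules. Let $x_E$ hold in the other states used so far, except $\mathit{test}$. Finally add states $r$ and $r'$, with rules

$$(r,c,push_{k+1},r')\qquad\text{and}\qquad(r',c,collapse_k,\mathit{test})$$

for every symbol $c$. Let $x_T$ hold only in $r$.

The formula $\overline\Diamond\,\overline\Diamond x_T$ holds exactly at the configurations $\langle\mathit{test},s\rangle$ with $s=collapse_k(push_{k+1}(s'))$ for some $s'\in C$. The only candidate for $s'$ is $pop_{k+1}(s)$. After a challenge this stack is constructible, and its top $k$-stack is $V_{i,j}$. So the formula holds exactly when

$$U_{j'-1-\delta_2}=collapse_k(V_{i,j})=U_{j-1},$$

that is, when $j'=j+\delta_2$. If the shift in the challenge is undefined, then $j'=1$ and $\delta_2=1$. Éloïse's choice was then wrong, and she is stuck.

Now $\chi_0$ says that Éloïse can force either the halting state or a successful test. If the machine halts, she does so by always choosing correctly. If it does not, Abelard challenges her first wrong choice, and without a wrong choice the play never ends. Hence the initial configuration satisfies $\chi_0$ exactly when the machine halts. ∎

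**Remark.** The same classification holds if the graph is restricted to the configurations reachable from an initial configuration $\langle p_0,\bot_n\rangle$.

For the upper bound, let $x_0$ hold only there, and let $R=\mu Y.\,x_0\vee\overline\Diamond Y$. Replace $\overline\Diamond\varphi$ by $\overline\Diamond(R\wedge\varphi)$ and $\overline\Box\varphi$ by $\overline\Box(\neg R\vee\varphi)$, with $\neg R$ in positive form.

For undecidability, add a state $p_0$ that satisfies no proposition, loops on every operation, and has an $id$ rule to every state. All configurations become reachable, and the truth of $\chi_0$ in the old states is unchanged.

## 7 Conclusion and Future Work

Over constructible stacks, the μ-calculus with backwards modalities is decidable for $(n,L)$-systems exactly when $L\subseteq\{n\}$. In that case model checking has the same complexity as for the forwards calculus.

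For $n\ge2$, our time bounds concern the decision problem, and we have not analysed the cost of building the automaton of Theorem 1. We also leave open whether that automaton can be obtained by direct saturation, and whether decidability extends to non-constructible stacks with arbitrary order-$n$ links.

## References

1. J. C. Bradfield and C. P. Stirling. Modal logics and mu-calculi: an introduction. In *Handbook of Process Algebra*, 2001.
2. C. H. Broadbent. The limits of decidability for first order logic on CPDA graphs. In *STACS*, 2012.
3. C. H. Broadbent, A. Carayol, M. Hague, A. S. Murawski, C.-H. L. Ong and O. Serre. Collapsible pushdown parity games. *ACM Transactions on Computational Logic*, 2021. arXiv:2010.06361.
4. T. Cachat. Uniform solution of parity games on prefix-recognizable graphs. In *INFINITY*, 2002.
5. T. Cachat and I. Walukiewicz. The complexity of games on higher order pushdown automata. arXiv:0705.0262, 2007.
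6. C. S. Calude, S. Jain, B. Khoussainov, W. Li and F. Stephan. Deciding parity games in quasipolynomial time. In *STOC*, 2017.
7. A. Carayol. Regular sets of higher-order pushdown stacks. In *MFCS*, 2005.
8. A. Carayol and M. Slaats. Positional strategies for higher-order pushdown parity games. In *MFCS*, 2008.
9. A. Carayol and S. Wöhrle. The Caucal hierarchy of infinite graphs in terms of logic and higher-order pushdown automata. In *FSTTCS*, 2003.
10. E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. In *FOCS*, 1991.
11. M. Hague, A. S. Murawski, C.-H. L. Ong and O. Serre. Collapsible pushdown automata and recursion schemes. In *LICS*, 2008.
12. M. Hague and C.-H. L. Ong. A saturation method for the modal mu-calculus with backwards modalities over pushdown systems. arXiv:1006.5906, 2010.
13. A. Kartzow. Collapsible pushdown graphs of level 2 are tree-automatic. *Logical Methods in Computer Science* 9(1), 2013.
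14. O. Kupferman and M. Y. Vardi. An automata-theoretic approach to reasoning about infinite-state systems. In *CAV*, 2000.
15. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
16. N. Piterman and M. Y. Vardi. Global model-checking of infinite-state systems. In *CAV*, 2004.
17. O. Serre. Note on winning positions on pushdown games with ω-regular conditions. *Information Processing Letters* 85(6), 2003.
18. I. Walukiewicz. Pushdown processes: games and model-checking. *Information and Computation* 164(2), 2001.
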